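\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tran}{^{\mathsf T}}

\title{Spurious bifurcations and exact stopping times\\ in the search for RNN fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed points of ReLU-based recurrent neural networks (RNNs) can be computed exactly by SCYFI, the sign-flipping heuristic of Eisenmann et al. When it is run along a parameter grid, the loss of a fixed point from its output is read as a bifurcation. We ask whether such an event can come from the algorithm alone, even on a typical network with a single, stable fixed point. We prove that it can. A network of $M$ units with Gaussian biases and Gaussian weights of gain $g<\sqrt2$ has, with high probability, exactly one fixed point, which is stable. For $g\le1.23$, SCYFI finds it in $\log\log M/\log(3/2)+O(1)$ steps, and the number of steps concentrates on two consecutive integers. For $1.39\le g<\sqrt2$, its chance of success within $cM/\log M$ steps is at most $e^{-cM}$, so that even exponentially many restarts of this length fail. A scan over $g$ therefore reports the disappearance of a fixed point that is still there. Finally, we show that a bounded number of matrix--vector products before the search restores doubly logarithmic convergence at every $g<\sqrt2$.
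\end{abstract}

\section{Introduction}

Much of what a recurrent neural network (RNN) computes can be read from its fixed points and from the way they change with its parameters \cite{SB}. Piecewise-linear RNNs (PLRNNs) \cite{Dur} are well suited to this analysis. Each of their $2^M$ linear regions has one candidate fixed point, given by a linear system, and the candidate is a true fixed point if it lies in its own region. Eisenmann, Monfared, G\"oring and Durstewitz \cite{EMGD} turned this into a search procedure called SCYFI. It draws a region at random, computes the candidate, moves to the region containing that candidate, and repeats. After a set number of unsuccessful steps it restarts. They locate bifurcations by running the search on a parameter grid and recording where an object appears, disappears or changes stability. On one family of random networks, they found that the number of steps is well fitted by $c_1\log\log M+c_2$.

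This use of SCYFI treats an unsuccessful search as evidence that there is nothing to find. But SCYFI is itself a dynamical system on the set of regions, and it depends on the same parameters as the network. Can it undergo a transition of its own, which a scan would mistake for a bifurcation of the network? Small examples in which iterations of this kind cycle are known \cite{GBRS}. They do not settle the question, since they are specially constructed and a few restarts resolve them.

We answer the question for the Gaussian version of the random family in \cite{EMGD}, with three results. First, on an interval of gains inside the stable regime, a run of almost linear length succeeds only with exponentially small probability. Second, at lower gains, including the one that corresponds to the experiment in \cite{EMGD}, we determine the number of steps to within one. It is doubly logarithmic, with leading constant $1/\log(3/2)$. Third, a short warm start removes the failure throughout the stable regime. All three results rest on one construction, which reproduces $T$ exact steps of SCYFI with $O(T\log M)$ matrix--vector products.

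\section{Related Work}

\paragraph{Locating fixed points of RNNs}
General-purpose methods minimize a residual numerically \cite{SB}, and for low-rank piecewise-linear networks an exhaustive search is feasible \cite{Pals}. For SCYFI, \cite{EMGD} gives two guarantees: success after exponentially many restarts, and at most linear time for two families with sign constraints on the parameters and $\|A\|+\|W\|<1$. The search has since been applied to continuous-time models \cite{BEGD}. Our networks have weights of both signs, and $\|A\|+\|W\|$ tends to $2g$.

\paragraph{Newton's method for piecewise-linear equations}
For fixed points, a run of SCYFI is the undamped semismooth Newton method. In other settings it is known as block pivoting \cite{Kos}, the primal--dual active set method \cite{HIK}, or the generalized Newton method \cite{BC,Man}. Finite termination, in some cases within $M+1$ steps, is known under norm or structure conditions \cite{GBRS,RR}. Cycling can occur in dimension three \cite{GBRS,ABH}, while the random positive definite instances tested in \cite{ABH} needed at most five steps. A fractional local order of convergence, obtained by bounding the measure of the set where the solution is close to a kink, appears in the function space theory of Ulbrich \cite{Ulb}. Our exponent $3/2$ has the same origin. Average-case analyses of Lemke-type pivoting give quadratic bounds under sign-invariant distributions \cite{AM,Todd}, and we borrow their use of sign invariance. We know of no earlier result that determines the stopping time of the Newton iteration on a random ensemble to within one step, or shows that it stalls on typical instances with a unique stable solution.

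\paragraph{Mean-field theory of networks and algorithms}
The instability of threshold-linear random networks at gain $\sqrt2$ is familiar from mean-field theory \cite{KS}, and we make no claim to its discovery. We use the Gaussian conditioning method of Bolthausen \cite{Bol} and Bayati and Montanari \cite{BM}. Following an algorithm for almost linearly many steps through uniform estimates on the span of the revealed Gaussian vectors is an idea of Li and Wei \cite{LW}. Celentano et al.\ \cite{CCPV} treat implicit updates given by smooth, strongly convex--concave problems, and also construct their limit in a Hilbert space. SCYFI falls outside that class, because its step is a nonsymmetric linear solve that depends discontinuously on the previous iterate. The uniform estimate we need is the weight distribution condition of Hand and Voroninski \cite{HV}, in the form proved by Daskalakis, Rohatgi and Zampetakis \cite{DRZ}.

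\section{Theoretical analysis}

Sect.~\ref{sec:model} defines the model. Sect.~\ref{sec:stall} treats the gains at which the search stalls, and Sect.~\ref{sec:fast} those at which it is fast. Throughout, $g$ is fixed, and ``with high probability'' (w.h.p.) means with probability tending to one as $M\to\infty$.

\subsection{SCYFI on random PLRNNs}\label{sec:model}

A PLRNN iterates the map
\begin{equation}\label{eq:plrnn}
F(z)=Az+W\phi(z)+h,\qquad z\in\R^M,
\end{equation}
where $A$ is diagonal, $W$ has zero diagonal and $\phi(z)=\max(z,0)$ coordinatewise. For a gain $0<g<\sqrt2$, put
\[
\kappa=\frac{g^2}{2},\qquad \sigma=\sqrt{1-\kappa},\qquad \lambda=\frac{\kappa}{\pi(1-\kappa)}.
\]
Let $G$ have independent $N(0,g^2/M)$ entries, let $A$ be its diagonal part, and let $W=G-A$. Independently, let $h\sim N(0,\sigma^2I)$. Rescaling $h$ rescales all candidates and does not affect the search, so the value of $\sigma$ is only a normalization. The doubly logarithmic fit in \cite{EMGD} was obtained from the same construction with uniform entries and unit spectral radius, which corresponds to $g=1$.

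A \emph{pattern} is a diagonal matrix with diagonal entries in $\{0,1\}$. The pattern $D(x)$ of a vector $x$ has a one in position $i$ exactly when $x_i>0$. The \emph{candidate} of a pattern $D$ is $z[D]=(I-A-WD)^{-1}h$. Almost surely all candidates exist and have no zero coordinate. A run of the fixed point search of SCYFI is the sequence
\[
D_{t+1}=D(z[D_t]),\qquad\text{with stopping time}\quad \tau=\inf\{t\ge1:D_t=D_{t-1}\}.
\]
Thus $\tau$ counts the linear systems solved until a fixed point is found. Unless stated otherwise, $D_0$ is uniform and independent of the network. The full algorithm tries $N_{out}$ independent starts and allows each of them $N_{in}$ steps. Our statements use the gains at which $\lambda=1$ and $\lambda=7$:
\[
g_-=\sqrt{\frac{2\pi}{\pi+1}}=1.231\ldots,\qquad g_+=\sqrt{\frac{14\pi}{7\pi+1}}=1.383\ldots
\]

\subsection{Stalling inside the stable regime}\label{sec:stall}

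\begin{theorem}\label{thm:stall}
Let $g_+\le g<\sqrt2$. There is $c=c(g)>0$ such that, for all large $M$, with probability at least $1-e^{-cM}$ any two of the patterns $D_t$, $0\le t\le cM/\log M$, differ in at least $M/3$ entries. In particular,
\[
\Prob(\tau\le cM/\log M)\le e^{-cM}.
\]
\end{theorem}
\begin{proof}
See Appx.~\ref{app:stall}.
\end{proof}

So the search is not caught in a short cycle. It keeps moving to regions far from all those it has seen. Informally, only a fraction $1-\kappa$ of the variance of a candidate comes directly from $h$. The rest is generated by feedback through the units that the current pattern declares active. When $\kappa$ is close to one, distant patterns have nearly uncorrelated candidates, and these again have distant patterns.

\subsection{The exact scaling law}\label{sec:fast}

For nonzero vectors $a,b$, let $\angle(a,b)\in[0,\pi]$ be their angle. Let $S(a,b)$ be the linear map that exchanges $a/\|a\|$ and $b/\|b\|$ and vanishes on the orthogonal complement of their span. Put $S(a,b)=0$ if they are collinear. In the limit $M\to\infty$, the random start and the successive candidates are represented by unit vectors $a_0,a_1,\dots$ such that $a_0\perp a_t$ for $t\ge1$ and, for $s<t$,
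\begin{equation}\label{eq:rec}
(1+\lambda\theta_{st})\ip{a_{s+1}}{a_{t+1}}
=1+\lambda\sin\theta_{st}\,\ip{S(a_s,a_t)a_{s+1}}{a_{t+1}},
\qquad \theta_{st}=\angle(a_s,a_t).
\end{equation}
Given the inner products up to time $t$, this is a linear system for those involving $a_{t+1}$. Lemma~\ref{lem:limit} shows that it determines them uniquely. Write $f_t=\theta_{t-1,t}/\pi$.

\begin{theorem}\label{thm:fast}
Let $0<g<\sqrt2$. For each fixed $t$, the fraction of entries in which $D_t$ and $D_{t-1}$ differ converges in probability to $f_t>0$. The limit
\[
\beta=\beta(g)=\lim_{t\to\infty}(2/3)^t\log(1/f_t)\in[0,\infty)
\]
exists, and it is positive exactly when $f_t\to0$. Moreover:
\begin{enumerate}
\item[(i)] If $\beta>0$ and $m=\log_{3/2}(\beta^{-1}\log M)$, then for every $\varepsilon>0$, w.h.p.
\[
\lceil m-\varepsilon\rceil\le\tau\le\lceil m+\varepsilon\rceil .
\]
\item[(ii)] If $\beta=0$, then $\tau-\log_{3/2}\log M\to\infty$ in probability.
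\item[(iii)] We have $\beta(g)>0$ for all $0<g\le g_-$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appx.~\ref{app:fast}.
\end{proof}

In case (i), w.h.p.\ $\tau=\lceil m\rceil$ as long as $m$ stays away from the integers. At $g=1$, the recursion gives $f_1=1/2$, $f_2=\arccos(2/3)/\pi\approx0.27$ and $f_3\approx0.13$.

The base $3/2$ has a simple explanation. If a small fraction $f$ of the signs changes, the affected coordinates have size of order $f$. The residual then has root mean square of order $f^{3/2}$, and this is the order of the fraction that changes next. The proof establishes this relation in both directions until only polylogarithmically many signs change.

\section{Implications for bifurcation analysis}

\subsection{A warm start for the search}

Define the \emph{warm start of length} $k\ge1$ by
\begin{equation}\label{eq:warm}
x_0=0,\qquad x_{j+1}=(A+W)\phi(x_j)+h,\qquad D_0=D(x_k).
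\end{equation}
It costs $O(kM^2)$ operations. The next theorem shows that there is a fixed point to be found in the regime of Theorem~\ref{thm:stall}, and that this start finds it.

\begin{theorem}\label{thm:warm}
Let $0<g<\sqrt2$. W.h.p.\ the PLRNN \eqref{eq:plrnn} has exactly one fixed point, and its Jacobian there has spectral radius less than one. There is $k=k(g)$, independent of $M$, such that SCYFI with the warm start of length $k$ satisfies $\tau\le\log_{3/2}\log M$ w.h.p.
\end{theorem}
\begin{proof}
See Appx.~\ref{app:warm}.
\end{proof}

\subsection{Spurious bifurcations in parameter scans}

Draw one network and vary its gain by rescaling $A$ and $W$.

\begin{corollary}\label{cor:scan}
Fix a finite grid of gains in $(0,\sqrt2)$. There is $c>0$ such that the following holds w.h.p.\ whenever
\[
\log M\le N_{in}\le cM/\log M,\qquad 1\le N_{out}\le e^{cM}.
\]
An exhaustive search finds exactly one fixed point at every grid point, and it is stable. The fixed point search of SCYFI returns it at every grid point $g\le g_-$, and returns nothing at every grid point $g\ge g_+$.
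\end{corollary}
\begin{proof}
See Appx.~\ref{app:scan}.
\end{proof}

If the grid meets both ranges, the scan reports the loss of a stable fixed point, whereas an exact scan on the same grid reports no event. With the warm start, the two scans agree w.h.p.

\section{Discussion}

SCYFI checks every fixed point it returns, but an empty output carries no such certificate. We have shown that a wrongly empty output can be the typical outcome on a whole parameter interval, and that it persists under exponentially many restarts. Agreement between repeated searches therefore does not by itself show that a fixed point has vanished. In our model the transition belongs to the randomly started search, and a different start removes it.

Several questions remain. For $g_-<g<g_+$, recursion \eqref{eq:rec} decides whether the law in Theorem~\ref{thm:fast}(i) holds, but we have not proved that there is a single critical gain. Theorem~\ref{thm:stall} says nothing about runs longer than $cM/\log M$, because by then our construction has examined $G$ on a subspace of linear dimension. The results are asymptotic and use independent Gaussian entries. They do not cover uniform entries, trained weights, or the search for cycles of higher order.

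\appendix
\section{Appendix}

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $g$ and may change from line to line. The dimension $M$ is large in terms of all fixed parameters. Norms are Euclidean or operator norms.

\subsection{Preliminaries}

\subsubsection{Removing the diagonal}

Put $y[D]=(I-GD)^{-1}h$. Since $DA(I-D)=0$,
\[
I-A-WD=(I-GD)\bigl(I-A(I-D)\bigr).
\]
By standard Gaussian tail bounds and $2g<3$, with probability at least $1-e^{-cM}$ we have
\begin{equation}\label{eq:basic}
\max_i|G_{ii}|<1,\qquad \|G\|\le3,\qquad \|h\|\le2\sqrt M .
\end{equation}
On this event $y[D]$ and $z[D]$ have the same signs for every $D$. We may therefore study the iteration $D_{t+1}=D(y[D_t])$.

The \emph{mismatch set} of $D$ is the set of indices at which $D$ and $D(y[D])$ differ.

\begin{lemma}\label{lem:sign}
The expected number of patterns with empty mismatch set is one. If $\eta=o(1/M)$, then w.h.p.\ every pattern $D$ with nonempty mismatch set has an index $i$ in that set with $|y[D]_i|>\eta$.
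\end{lemma}

\begin{proof}
Let $\Sigma$ be a diagonal matrix of signs. The map $(G,h)\mapsto(\Sigma G\Sigma,\Sigma h)$ preserves the law of $(G,h)$ and the value of $\|G\|$, and it sends $y[D]$ to $\Sigma y[D]$. Hence, given $\|G\|$ and the absolute values of the coordinates of $y[D]$, the mismatch set of $D$ is uniform among the $2^M$ subsets. This proves the first claim.

Given $G$ with $\|G\|\le3$, the vector $y[D]$ is Gaussian with covariance at least $(\sigma^2/16)I$. So its coordinates in a set $J$ all lie in $[-\eta,\eta]$ with probability at most $(4\eta/\sigma)^{|J|}$. Summing over $D$ and $J\ne\emptyset$, the second claim fails with probability at most
\[
\Prob(\|G\|>3)+(1+4\eta/\sigma)^M-1=o(1).\qedhere
\]
\end{proof}

\subsubsection{Uniform estimates for Gaussian matrices}

Let $x\sim N(0,I_d)$, and let $a,b\ne0$ have angle $\theta$. Integration in polar coordinates gives the formula \cite{HV}
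\begin{equation}\label{eq:Q}
Q(a,b):=\E\bigl[\mathbf 1\{a\tran x>0,\ b\tran x>0\}\,xx\tran\bigr]
=\frac{\pi-\theta}{2\pi}I+\frac{\sin\theta}{2\pi}S(a,b).
\end{equation}
The function $Q$ is continuous on pairs of nonzero vectors, and $Q(a,a)=I/2$. For $\|a\|=1$ it follows that
\begin{equation}\label{eq:wedge}
\E\bigl[(\mathbf 1\{a\tran x>0\}-\mathbf 1\{b\tran x>0\})^2(a\tran x)^2\bigr]
=\frac{\theta-\sin\theta\cos\theta}{\pi}\asymp\theta^3 .
\end{equation}
Call $\Gamma\in\R^{M\times d}$ \emph{$\delta$-regular} if
\[
\bigl\|M^{-1}\Gamma\tran D(\Gamma a)D(\Gamma b)\Gamma-Q(a,b)\bigr\|\le\delta
\qquad\text{for all }a,b\ne0 .
\]
Theorem 3.2 of \cite{DRZ} gives absolute constants $c_1,c_2>0$ with the following property. If $0<\delta\le1/2$ and $M\ge c_1d\,\delta^{-2}\log(1/\delta)$, then a standard Gaussian $M\times d$ matrix is $\delta$-regular with probability at least $1-e^{-c_2d}$.

\begin{lemma}\label{lem:reg}
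For each $\delta\in(0,1/2]$ there is $c_\delta>0$ with the following property. If $d\le c_\delta M$, then with probability at least $1-e^{-c_\delta M}$ a standard Gaussian $\Gamma\in\R^{M\times d}$ is $\delta$-regular, and for all $a,b\ne0$ the patterns $D(\Gamma a)$ and $D(\Gamma b)$ differ in a fraction $\angle(a,b)/\pi+O(\delta)$ of their entries.
\end{lemma}

\begin{proof}
Both properties survive the deletion of columns. We may thus add independent columns until $d$ is the largest value allowed by the cited theorem, which is proportional to $M$. Outside an event of exponentially small probability, $\Gamma$ is then $\delta$-regular and each row has squared norm in $[(1-\delta)d,(1+\delta)d]$. Since $S(a,b)$ has trace zero,
\[
\frac1{Md}\operatorname{tr}\Gamma\tran\bigl(D(\Gamma a)-D(\Gamma b)\bigr)^2\Gamma
=\frac1d\operatorname{tr}\bigl(I-2Q(a,b)\bigr)+O(\delta)=\frac{\angle(a,b)}\pi+O(\delta).
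\]
The left side is the fraction of differing entries, up to an error of at most $\delta$.
\end{proof}

Fix $\rho=(1+\sqrt\kappa)/2<1$, and fix $\delta_0\in(0,1/2]$ with $g^2(1/2+\delta_0)\le\rho^2$. Every $\delta_0$-regular matrix satisfies
\begin{equation}\label{eq:contract}
\frac g{\sqrt M}\|D(\Gamma a)\Gamma b\|\le\rho\|b\|,\qquad \|\Gamma b\|\le\sqrt{2M}\,\|b\|
\qquad\text{for all }a,b.
\end{equation}
The second inequality follows by splitting $\Gamma b=D(\Gamma b)\Gamma b+D(-\Gamma b)\Gamma b$.

Small angles need a relative estimate. Put $\theta_M=(\log M)^6/M$.

\begin{lemma}\label{lem:wedge}
Let $\Gamma\in\R^{M\times d}$ be standard Gaussian with $d\le C\log^2M$. W.h.p.\ all rows have norm at most $\ell=C\log M$, and for all unit vectors $a,b$ with angle $\theta$ the quantity
\[
w(a,b)=M^{-1}\bigl\|\bigl(D(\Gamma a)-D(\Gamma b)\bigr)\Gamma a\bigr\|^2
\]
satisfies $w(a,b)\le C\max(\theta,\theta_M)^3$, and also $w(a,b)\ge c\theta^3$ if $\theta\ge\theta_M$.
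\end{lemma}

\begin{proof}
The row bound follows from Gaussian concentration. Let $\mu$ be the standard Gaussian measure and $\mu_M$ the empirical measure of the rows. We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} in the following form. If a class of sets cuts out at most $N$ subsets of any $2M$ points, then with probability at least $1-2/M$ all its members $E$ satisfy
\[
\tfrac12\mu(E)-\nu\le\mu_M(E)\le2\mu(E)+\nu,\qquad \nu=4\log(4MN)/M .
\]
Apply this to the sets
\[
E_s=\bigl\{x:\mathbf 1\{a\tran x>0\}\ne\mathbf 1\{b\tran x>0\},\ |a\tran x|>s\bigr\},
\]
indexed by $a,b,s$. They are a fixed Boolean combination of four half-spaces, so $\nu\le C(\log M)^3/M$.

On $E_0$ we have $|a\tran x|\le|(a-b)\tran x|\le\theta\|x\|$. By \eqref{eq:wedge},
\[
w(a,b)=\int_0^{\theta\ell}2s\,\mu_M(E_s)\,ds\le C\theta^3+\nu\ell^2\theta^2\le C\max(\theta,\theta_M)^3 .
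\]
For the lower bound, project onto a plane containing $a$ and $b$. The set $E_0$ contains a sector of opening $\theta$ adjacent to the line $a^\perp$. Its points of norm at least one and at angle between $\theta/4$ and $\theta/2$ from that line satisfy $|a\tran x|\ge\sin(\theta/4)>\theta/7$. Thus $\mu(E_{\theta/7})\ge c\theta$ and $w(a,b)\ge(\theta/7)^2(c\theta-\nu)$. Finally, $\nu=o(\theta_M)$.
\end{proof}

\subsection{Reproducing SCYFI by matrix--vector products}

Let $\xi\sim N(0,I_M)$ be independent of $(G,h)$, and realize the random start as $D_0=D(\xi)$. A \emph{probe} of deterministic length $n\le M$ knows $\xi$ and $h$ and makes $n$ queries. Each query is a vector $u$, chosen measurably from what has been observed, and is answered by $Gu$. Let $q_1,\dots,q_n$ be the successive orthonormalizations of the queries. If a query lies in the previous span, choose a new orthogonal unit vector measurably and reveal its image instead. Let $\mathcal U$ be the span of the $q_j$.

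We use the standard conditioning fact \cite{Bol,BM}, which follows by induction from rotation invariance. If $P$ projects onto the span of $q_1,\dots,q_j$ and $P^\perp=I-P$, then, given the first $j$ answers, $G$ has the law of $GP+\widetilde GP^\perp$, with $\widetilde G$ an independent copy of $G$. Consequently
\[
\Gamma=\bigl[\xi,\ h/\sigma,\ \sqrt M\,Gq_1/g,\ \dots,\ \sqrt M\,Gq_n/g\bigr]
\]
is a standard Gaussian matrix. Write $e_1,e_2$ for the first two coordinate vectors, and put $Bu=gM^{-1/2}(0,0,q_1\tran u,\dots,q_n\tran u)\tran$. Then
\begin{equation}\label{eq:B}
h=\Gamma(\sigma e_2),\qquad Gu=\Gamma Bu,\qquad \ip{Bu}{Bu'}=\frac{g^2}M\ip u{u'}\qquad(u,u'\in\mathcal U).
\end{equation}

\begin{proposition}\label{prop:sim}
Use the random start or a warm start of fixed length $k$, and let $1\le T\le cM/\log M$. There is a probe of length at most $CT\log M$ for which the following holds with probability at least $1-(8/M)^T-e^{-cM}$. There are $u_1,\dots,u_T\in\mathcal U$ such that, for $1\le t\le T$, the vector $a_t=\sigma e_2+Bu_t$ satisfies
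\begin{equation}\label{eq:sim}
D_t=D(\Gamma a_t),\qquad \|\Gamma a_t-y[D_{t-1}]\|\le M^{-10},\qquad \|u_t-D_{t-1}\Gamma a_t\|\le M^{-10},
\end{equation}
and $GD_{t-1}$ has spectral radius less than one.

Also $D_0=D(\Gamma a_0)$, where $a_0=e_1$ for the random start. For the warm start, the first queries are $\phi(x_0),\dots,\phi(x_{k-1})$, and $a_0=\sigma e_2+B\phi(x_{k-1})$.
\end{proposition}

The difficulty is that all signs must be reproduced exactly, although we have no prior lower bound on the coordinates of the candidates. We compare both the approximation error and the smallest coordinate with one quantity: the norm of the part of $Dy[D]$ that has not yet been queried.

\begin{proof}
Let $K=\lceil20\log M/\log(1/\rho)\rceil$. After the initial queries, if any, the probe performs $2T$ rounds. It maintains a pattern $D$, initially $D_0$. Let $\mathcal F_j$ be the information available at the start of round $j$, and let $P$ project onto the span queried so far. In that round, the probe computes the minimizer $v_0$ of least norm of
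\[
\Phi(v)=\|v-GPDv-h\|^2+\|P^\perp Dv\|^2 .
\]
This needs no query, because $GP$ is known. With $K+1$ queries it then computes
\[
v_{l+1}=GDv_l+h,\qquad 0\le l\le K.
\]
The round is \emph{accepted} if
\[
\min_i|(v_{K+1})_i|\ge M\|v_{K+1}-v_K\|.
\]
In that case the probe records $u=Dv_K$ and replaces $D$ by $D(v_{K+1})$. Otherwise it keeps $D$. By \eqref{eq:B}, $v_{K+1}=\Gamma(\sigma e_2+Bu)$. So the current pattern always has the form $D(\Gamma a)$, with $a$ supported on the columns already revealed.

\emph{Step 1: bounds on powers.} Fix a round. Let $D'$ be its pattern $D$, or $D$ with one prescribed entry set to zero. Fix a coordinate vector $w_0\in\R^M$ and put $w_l=(GD')^lw_0$. Consider an auxiliary probe that follows the main one up to the start of this round and then queries $D'w_0,\dots,D'w_{K-1}$. Denote its matrices by $\Gamma'$ and $B'$. Then $D=D(\Gamma'a)$ for some $a$, and $w_l=\Gamma'b_l$ with $b_l=B'D'w_{l-1}$.

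If $\Gamma'$ is $\delta_0$-regular, then \eqref{eq:contract}, \eqref{eq:B} and $\|D'w\|\le\|Dw\|$ give
\[
\|b_1\|\le g/\sqrt M,\qquad \|b_{l+1}\|\le\rho\|b_l\|,\qquad \|w_l\|\le2\rho^{l-1}.
\]
There are at most $2TM(M+1)$ auxiliary probes. For $c$ small, Lemma~\ref{lem:reg} applies to each of them. Hence there is an event $\mathcal E$, of probability at least $1-e^{-cM}$, on which \eqref{eq:basic} holds and $\|(GD')^l\|\le2\sqrt M\rho^{l-1}$ for all rounds, all $D'$ and $1\le l\le K$. Summing the Neumann series in blocks of length $K$, we obtain on $\mathcal E$
\begin{equation}\label{eq:powers}
\|(GD')^K\|\le M^{-19},\qquad \|(I-GD')^{-1}\|\le C\sqrt M .
\end{equation}
In particular $GD$ has spectral radius less than one.

\emph{Step 2: accepted rounds are correct on $\mathcal E$.} Put $y=y[D]$ and $r=\|P^\perp Dy\|$. Then
\[
\Phi(v_0)\le\Phi(y)=\|GP^\perp Dy\|^2+r^2\le10r^2 ,
\]
so $\|v_0-GDv_0-h\|\le4\Phi(v_0)^{1/2}\le Cr$ and $\|v_0-y\|\le C\sqrt M\,r$. Since $v_l-y=(GD)^l(v_0-y)$,
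\begin{equation}\label{eq:err}
\|v_K-y\|+\|v_{K+1}-y\|\le M^{-18}r .
\end{equation}
As $r\le\|y\|\le CM$, this gives both inequalities in \eqref{eq:sim}. Moreover,
\[
v_{K+1}-y=-GD(I-GD)^{-1}(v_{K+1}-v_K).
\]
In an accepted round the right side has norm at most $\frac12\min_i|(v_{K+1})_i|$, so $D(v_{K+1})=D(y)$. By induction, on $\mathcal E$ the $t$-th accepted round takes $D_{t-1}$ to $D_t$.

\emph{Step 3: rejection is unlikely.} Fix an index $i$. Let $D'$ be $D$ with entry $i$ set to zero, and put $y'=y[D']$ and $r'=\|P^\perp D'y'\|$. With $D'$ and $h$ fixed, the vector
\[
D'y'=(I-D'GD')^{-1}D'h
\]
does not involve row $i$ of $G$. Given $\mathcal F_j$ and the other rows, $y_i'=(GD'y')_i+h_i$ is therefore Gaussian with standard deviation $gr'/\sqrt M$. Thus
\begin{equation}\label{eq:anti}
|y_i'|\ge M^{-2}gr'/\sqrt M
\end{equation}
fails with conditional probability at most $M^{-2}$.

On $\mathcal E$, the identity $y-y'=(I-GD')^{-1}G(D-D')y$ gives $\|y-y'\|\le C\sqrt M|y_i|$. Hence $|y_i'|\le C\sqrt M|y_i|$ and $r\le r'+C\sqrt M|y_i|$. If $\mathcal E$ holds and \eqref{eq:anti} holds for every $i$, we conclude that $r\le CM^3\min_i|y_i|$. By \eqref{eq:err} the round is then accepted. Therefore
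\[
\Prob(\text{round $j$ is rejected}\mid\mathcal F_j)\le 1/M+\Prob(\mathcal E^c\mid\mathcal F_j).
\]

\emph{Step 4: at least $T$ rounds are accepted.} Let $Z_j$ be the indicator of the event that round $j$ is rejected and $\Prob(\mathcal E^c\mid\mathcal F_j)\le1/M$. It is $\mathcal F_{j+1}$-measurable, and $\E[Z_j\mid\mathcal F_j]\le2/M$. So
\[
\Prob\Bigl(\sum_{j=1}^{2T}Z_j\ge T\Bigr)\le\binom{2T}T(2/M)^T\le(8/M)^T .
\]
By Doob's maximal inequality, $\max_j\Prob(\mathcal E^c\mid\mathcal F_j)>1/M$ has probability at most $M\Prob(\mathcal E^c)\le e^{-cM}$. Outside these two events and $\mathcal E^c$, the first $T$ accepted rounds supply $u_1,\dots,u_T$.
\end{proof}

We record a consequence. Suppose that the conclusion of Proposition~\ref{prop:sim} holds and that $\Gamma$ is $\delta$-regular for a fixed $\delta\le\delta_0$. By \eqref{eq:contract}--\eqref{eq:sim}, $\|Bu_t\|\le\rho\|a_t\|+M^{-10}$. So $\sigma\le\|a_t\|\le C$ for $1\le t\le T$, and for $0\le s,t<T$
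\begin{equation}\label{eq:gram}
\ip{a_{s+1}}{a_{t+1}}=\sigma^2+g^2\ip{Q(a_s,a_t)a_{s+1}}{a_{t+1}}+O(\delta).
\end{equation}
Taking $s=t$ gives $\|a_{t+1}\|=1+O(\delta)$. Now insert \eqref{eq:Q} and divide by $1-\kappa$. We find that
\begin{equation}\label{eq:approx}
\text{the unit vectors $\hat a_t=a_t/\|a_t\|$ satisfy \eqref{eq:rec} up to an error $O(\delta)$,}
\end{equation}
uniformly in $0\le s<t<T$. The same calculation shows that, for unit vectors, \eqref{eq:rec} is equivalent to \eqref{eq:gram} without its error term.

\subsection{Analysis of the angle recursion}

\subsubsection{The infinite-width limit}

\begin{lemma}\label{lem:limit}
There are unit vectors $\bar a_0,\bar a_1,\dots$ in $\ell^2$ that satisfy \eqref{eq:rec}, with $\bar a_0\perp\bar a_t$ for $t\ge1$. Put $\bar\psi_t=\angle(\bar a_{t-1},\bar a_t)$.
\begin{enumerate}
\item[(a)] Any unit vectors $a_0,\dots,a_t$ satisfying these conditions have the same Gram matrix as $\bar a_0,\dots,\bar a_t$. If \eqref{eq:rec} holds only up to an error tending to zero, with $t$ fixed, the Gram matrix converges to that one.
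\item[(b)] We have $\bar\psi_1=\pi/2$ and $\bar\psi_{t+1}\asymp\bar\psi_t^{3/2}$ for $t\ge1$.
\item[(c)] If $\lambda\le1$, then $\bar\psi_t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\zeta_j)$ be independent standard Gaussians, and put $X(a)=\sum_j\ip a{e_j}\zeta_j$ for $a\in\ell^2$. The associated space $L^2$ is separable, so there is a linear isometry $V$ from $L^2$ into $\{e_1,e_2\}^\perp\subset\ell^2$. Put $\bar a_0=e_1$ and $\chi_t=\mathbf 1\{X(\bar a_t)>0\}$, and define $\bar a_{t+1}$ by
\begin{equation}\label{eq:hilbert}
\bar a_{t+1}=\sigma e_2+gV\bigl[\chi_tX(\bar a_{t+1})\bigr].
\end{equation}
By symmetry, $g\|\chi_tX(a)\|_{L^2}=\sqrt\kappa\|a\|$ for all $a$. Thus \eqref{eq:hilbert} has a unique solution. Taking inner products gives \eqref{eq:gram} without error, and hence unit norms and \eqref{eq:rec}.

(a) Suppose that the Gram matrices agree up to time $t$, and identify $a_s$ with $\bar a_s$ for $s\le t$. Let $p$ be the difference of the projections of $a_{t+1}$ and $\bar a_{t+1}$ onto the span of these vectors. For $s<t$, the vector $Q(\bar a_s,\bar a_t)\bar a_{s+1}$ lies in that span. Subtracting the two versions of the recursion therefore gives
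\[
\ip{\bar a_{s+1}}p=g^2\,\E\bigl[\chi_sX(\bar a_{s+1})\,\chi_tX(p)\bigr]\qquad(s<t).
\]
Since $p\perp\bar a_0$, we can write $p=\sum_{s<t}\gamma_s\bar a_{s+1}$. Put $U=\sum_{s<t}\gamma_s\chi_sX(\bar a_{s+1})$. By \eqref{eq:hilbert}, $gVU$ is the component of $p$ orthogonal to $e_2$, so $g\|U\|_{L^2}\le\|p\|$. Therefore
\[
\|p\|^2=g^2\,\E[U\chi_tX(p)]\le\sqrt\kappa\,\|p\|^2,
\]
and $p=0$. The second assertion follows by compactness, since the vectors can be placed in $\R^{t+1}$ and $Q$ is continuous.

(b) By \eqref{eq:hilbert},
\[
\bar a_{t+1}-\bar a_t=gV\bigl[\chi_tX(\bar a_{t+1}-\bar a_t)\bigr]+gV\bigl[(\chi_t-\chi_{t-1})X(\bar a_t)\bigr].
\]
The first term has norm $\sqrt\kappa\|\bar a_{t+1}-\bar a_t\|$. The second has norm $\asymp\bar\psi_t^{3/2}$ by \eqref{eq:wedge}. Apply the triangle inequality in both directions.

(c) For real $u,v$ we have $|\phi(u)-\phi(v)|+|\phi(-u)-\phi(-v)|=|u-v|$. By symmetry of the Gaussian law, the map $a\mapsto\sigma e_2+gV[\phi(X(a))]$ is therefore $\sqrt\kappa$-Lipschitz. Let $\bar a_*$ be its fixed point. It is a unit vector, and \eqref{eq:rec} remains true with $\bar a_*$ in place of both $\bar a_s$ and $\bar a_{s+1}$. Put $\alpha_t=\angle(\bar a_t,\bar a_*)$. This case of \eqref{eq:rec}, and the case $s=t-1$, show that
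\begin{equation}\label{eq:three}
(1+\lambda\theta_t)\cos\theta_{t+1}=1+\lambda\sin\theta_t\cos\omega_t
\end{equation}
holds both for $(\theta_t,\omega_t)=(\alpha_t,\bar\psi_{t+1})$ and for $(\theta_t,\omega_t)=(\bar\psi_t,\angle(\bar a_{t-1},\bar a_{t+1}))$.

We claim that if $\lambda\le1$ and $x=\limsup\theta_t>0$ in \eqref{eq:three}, then $\limsup\omega_t>\sqrt2\,x$. The right side of \eqref{eq:three} is nonnegative, so $x\le\pi/2$. Take a subsequence along which $(\theta_t,\theta_{t+1},\omega_t)\to(\theta,x,\omega)$. Then $\theta\le x$, and $\theta>0$ because $\cos x<1$. Hence
\[
\cos\omega=\frac{\theta}{\sin\theta}\cos x-\frac{1-\cos x}{\lambda\sin\theta}\le x\cot x-\tan\frac x2 .
\]
We use the Taylor bounds
\[
x\cot x\le1-\frac{x^2}3-\frac{x^4}{45},\qquad \tan\frac x2\ge\frac x2+\frac{x^3}{24},\qquad \cos(\sqrt2x)\ge1-x^2+\frac{x^4}6-\frac{x^6}{90}.
\]
Since $x^2\le2.5$, they give
\[
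\cos\omega-\cos(\sqrt2x)\le x\Bigl(\frac{2x}3-\frac{x^2}{24}-0.16\,x^3-\frac12\Bigr).
\]
The bracket is concave for $x\ge0$, and its tangent at $x=1.1$ lies below $-0.005x-0.02$. So it is negative, and $\omega>\sqrt2\,x$. This proves the claim.

Suppose now that $\alpha=\limsup\alpha_t>0$. Applying the claim twice gives
\[
\limsup\angle(\bar a_{t-1},\bar a_{t+1})>\sqrt2\,\limsup\bar\psi_t>2\alpha .
\]
This contradicts $\angle(\bar a_{t-1},\bar a_{t+1})\le\alpha_{t-1}+\alpha_{t+1}$. Thus $\alpha_t\to0$, and $\bar\psi_t\le\alpha_{t-1}+\alpha_t\to0$.
\end{proof}

\subsubsection{Small angles at finite width}

Apply Proposition~\ref{prop:sim} with $T=\lceil\log M\rceil$ and either start, and put $\psi_t=\angle(a_{t-1},a_t)$. Let $t^*$ be the first $t\le T$ with $\psi_t<\theta_M$, or $T$ if there is none.

\begin{lemma}\label{lem:fine}
There is $C_1=C_1(g)\ge1$ such that w.h.p.\ the following hold for all $1\le t<T$.
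\begin{enumerate}
\item[(a)] $\psi_{t+1}\le C_1\max(\psi_t,\theta_M)^{3/2}$.
\item[(b)] If $\psi_t\ge\theta_M$, then $\psi_{t+1}\ge\psi_t^{3/2}/C_1$ and $D_t\ne D_{t-1}$.
\item[(c)] If $t\ge2$ and $\psi_t\le1/(M\log^2M)$, then $D_t=D_{t-1}$.
\end{enumerate}
In particular $\tau\ge t^*$, and $\tau\le t^*+1$ if $t^*\le T-2$.
\end{lemma}

\begin{proof}
The matrix $\Gamma$ has $O(\log^2M)$ columns. W.h.p.\ it is $\delta_0$-regular and satisfies Lemma~\ref{lem:wedge}. If $a,a'$ have second coordinate $\sigma$, then
\begin{equation}\label{eq:angle}
\frac{\sigma\|a-a'\|}{\|a\|\,\|a'\|}\le\angle(a,a')\le\frac{\|a-a'\|}\sigma .
\end{equation}
Indeed, the line through $a$ and $a'$ has distance at least $\sigma$ from the origin. The first bound follows by computing the area of the triangle $0,a,a'$, and the second by projecting the segment radially onto the unit sphere. So $\psi_{t+1}\asymp\|a_{t+1}-a_t\|$ for $t\ge1$.

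By \eqref{eq:sim}, up to an error of norm $2M^{-10}$,
\[
u_{t+1}-u_t=D_t\Gamma(a_{t+1}-a_t)+(D_t-D_{t-1})\Gamma a_t .
\]
Multiply by $g/\sqrt M$ and use \eqref{eq:contract} and \eqref{eq:B} to get
\[
\Bigl|\,\|a_{t+1}-a_t\|-g\|a_t\|\,w(\hat a_t,\hat a_{t-1})^{1/2}\Bigr|\le\rho\|a_{t+1}-a_t\|+M^{-10}.
\]
Since $M^{-10}=o(\theta_M^{3/2})$, Lemma~\ref{lem:wedge} gives (a) and (b). In (b), the patterns differ because $w(\hat a_t,\hat a_{t-1})>0$.

For (c), let $i$ belong to the mismatch set of $D_{t-1}$. Exactly one of $(\Gamma a_t)_i$ and $(\Gamma a_{t-1})_i$ is positive, so
\[
|y[D_{t-1}]_i|\le\ell\|a_t-a_{t-1}\|+M^{-10}\le C/(M\log M).
\]
By Lemma~\ref{lem:sign}, which applies to all patterns at once, w.h.p.\ the mismatch set must be empty. The final assertion follows from (a)--(c) and $C_1\theta_M^{3/2}\le1/(M\log^2M)$.
\end{proof}

\subsection{Proofs of theorems}

\subsubsection{Proof of Theorem \ref{thm:stall}}\label{app:stall}

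\begin{proof}
Here $\lambda\ge7$. Fix a small $\delta=\delta(g)\le\delta_0$, to be specified below. Take $T=\lfloor cM/\log M\rfloor$, with $c$ so small that Proposition~\ref{prop:sim} applies and $\Gamma$ has at most $c_\delta M$ columns. Then \eqref{eq:sim}, \eqref{eq:approx} and the conclusion of Lemma~\ref{lem:reg} hold outside an event of exponentially small probability. Put $R_{st}=\ip{\hat a_s}{\hat a_t}$. We show by induction on $t$ that
\begin{equation}\label{eq:third}
|R_{rs}|\le1/3\qquad\text{for all }0\le r<s\le t .
\end{equation}
This holds for $t=1$, because $R_{0s}=0$ for every $s\ge1$. Assume it for some $t<T$.

For each $s<t$ we have
\[
S(\hat a_s,\hat a_t)\hat a_{s+1}=\gamma\hat a_s+\gamma'\hat a_t\qquad\text{with }|\gamma|+|\gamma'|\le1 .
\]
If $s+1=t$, the left side is $\hat a_s$. Otherwise put $x=R_{st}$, $p=R_{s,s+1}$ and $q=R_{s+1,t}$. Projecting $\hat a_{s+1}$ onto the plane of $\hat a_s,\hat a_t$ and exchanging the coefficients gives
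\[
\gamma=\frac{q-xp}{1-x^2},\qquad \gamma'=\frac{p-xq}{1-x^2},\qquad |\gamma|+|\gamma'|\le\frac{|p|+|q|}{1-|x|}\le1 .
\]

Let $Y=\max_{r\le t}|R_{r,t+1}|$. Since $R_{0,t+1}=0$, the maximum is attained at some $r=s+1$ with $s<t$. For this $s$, and $\theta=\angle(\hat a_s,\hat a_t)$, statement \eqref{eq:approx} gives
\[
(1+\lambda\theta)Y\le1+\lambda Y\sin\theta+C\delta .
\]
The function $\theta-\sin\theta$ is increasing, and it exceeds $0.288$ at $\arccos(1/3)$. Hence
\[
Y\le\frac{1+C\delta}{1+7\cdot0.288}=\frac{1+C\delta}{3.016}\le\frac13
\]
for $\delta$ small. The constant $C$ does not depend on $t$, so \eqref{eq:third} holds up to $t=T$.

By Lemma~\ref{lem:reg}, any two of $D_0,\dots,D_T$ differ in a fraction at least $\arccos(1/3)/\pi-C\delta$ of their entries. Since $\arccos(1/3)/\pi>0.39$, this exceeds $1/3$ for $\delta$ small.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}

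\begin{proof}
Take $T=\lceil\log M\rceil$. For every fixed $\delta$, the conclusion of Lemma~\ref{lem:reg} holds w.h.p. By \eqref{eq:approx} and Lemma~\ref{lem:limit}(a), $\psi_t\to\bar\psi_t=\pi f_t$ in probability for each fixed $t$. Lemma~\ref{lem:reg} then gives the convergence of the fraction of changed entries.

By Lemma~\ref{lem:limit}(b), all $\bar\psi_t$ are positive, and the sequence $(2/3)^t\log(1/\bar\psi_t)$ has increments $O((2/3)^t)$. So it converges. Its limit is $\beta$, which is nonnegative because $f_t\le1$. If $\beta>0$, then $f_t\to0$. Conversely, Lemma~\ref{lem:limit}(b) gives $C^2\bar\psi_{t+1}\le(C^2\bar\psi_t)^{3/2}$, so $\beta>0$ as soon as $C^2\bar\psi_t<1$ for one $t$. Together with Lemma~\ref{lem:limit}(c), this also proves (iii).

Fix $\eta>0$. Choose a fixed $t_0$ such that
\[
\bigl|(2/3)^{t_0}\log(1/\bar\psi_{t_0})-\beta\bigr|<\eta/3,\qquad \sum_{t>t_0}(2/3)^t\log C_1<\eta/3 .
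\]
By the convergence at fixed times and Lemma~\ref{lem:fine}(a,b), w.h.p.\ $t^*>t_0$ and
\begin{equation}\label{eq:track}
\bigl|(2/3)^t\log(1/\psi_t)-\beta\bigr|\le\eta\qquad(t_0\le t\le t^*).
\end{equation}
Either $t^*=T$, or \eqref{eq:track} gives $(\beta+\eta)(3/2)^{t^*}\ge\log(1/\theta_M)=(1-o(1))\log M$. In both cases
\[
\tau\ge t^*\ge\log_{3/2}\frac{\log M}{\beta+2\eta}.
\]
Since $\eta$ is arbitrary and $\tau$ is an integer or infinite, this proves (ii) and the lower bound in (i).

For the upper bound, let $2\eta<\beta$ and $t=\lceil\log_{3/2}(\log M/(\beta-2\eta))\rceil$. If $t^*<t$, then $\tau\le t^*+1\le t$. Otherwise \eqref{eq:track} gives
\[
\psi_t\le M^{-(\beta-\eta)/(\beta-2\eta)}\le1/(M\log^2M),
\]
and $\tau\le t$ by Lemma~\ref{lem:fine}(c). Taking $\eta$ small in terms of $\varepsilon$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:warm}}\label{app:warm}

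\begin{proof}
Use the warm start and $T=\lceil\log M\rceil$, so that $\Gamma$ is $\delta_0$-regular w.h.p. By \eqref{eq:warm} and \eqref{eq:B}, $x_j=\Gamma b_j$ for $j\le k$, where $b_0=0$ and $b_{j+1}=\sigma e_2+B\phi(x_j)$. Integrating the first bound of \eqref{eq:contract} along the segment from $b'$ to $b$ gives
\[
\frac g{\sqrt M}\|\phi(\Gamma b)-\phi(\Gamma b')\|\le\rho\|b-b'\| .
\]
Hence $\|b_k-b_{k-1}\|\le\rho^{k-1}$. We have $a_0=b_k$ and $a_1-a_0=B(u_1-\phi(x_{k-1}))$. Since $\phi(x_k)=D_0\Gamma a_0$, up to an error of norm $M^{-10}$,
\[
u_1-\phi(x_{k-1})=D_0\Gamma(a_1-a_0)+\phi(x_k)-\phi(x_{k-1}).
\]
Therefore $(1-\rho)\|a_1-a_0\|\le\rho^k+M^{-10}$. By \eqref{eq:angle}, we can fix $k=k(g)$ so that $C_1^2\psi_1\le e^{-4}$.

Lemma~\ref{lem:fine}(a) now gives $\psi_t\le\exp(-4(3/2)^{t-1})$ for $t\le t^*$. Put $L=\log_{3/2}\log M$. At $t=\lfloor L\rfloor-1$ this bound is at most $M^{-32/27}<\theta_M$. So $t^*\le\lfloor L\rfloor-1$, and $\tau\le L$ w.h.p.

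In particular, the number $N$ of patterns with empty mismatch set is at least one w.h.p. By Lemma~\ref{lem:sign},
\[
\Prob(N\ge2)\le\E N-\Prob(N\ge1)\to0 .
\]
On the event \eqref{eq:basic}, $N$ is the number of fixed points of \eqref{eq:plrnn}.

Finally, let $D=D_{\tau-1}$ be the pattern of the fixed point. With the active units listed first, the Jacobian $A+WD=GD+A(I-D)$ is block triangular. Its eigenvalues are those of the active block of $G$, which are eigenvalues of $GD$, together with the entries $G_{ii}$ of the inactive units. All have modulus less than one, by Proposition~\ref{prop:sim} and \eqref{eq:basic}.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:scan}}\label{app:scan}

\begin{proof}
Apply Theorem~\ref{thm:warm} at every grid point and Theorem~\ref{thm:fast} at those with $g\le g_-$. Let $c'>0$ be no larger than any of the constants given by Theorem~\ref{thm:stall} at the grid points with $g\ge g_+$, and put $c=c'/2$. At each such point, a union bound over the starts shows that some run succeeds with probability at most $N_{out}e^{-c'M}\le e^{-cM}$. A union bound over the finite grid completes the proof.
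\end{proof}

\end{document}
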